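# The Exact Price of Scale-free Learning in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhang (2024) showed that an adversarial bandit can be learned without knowing the scale of its losses, with regret of the same order as when the scale is known. We ask whether the missing knowledge costs anything at all, and we determine the cost exactly at high confidence. For losses in an unknown interval $[-\ell_\infty,\ell_\infty]$, the minimax regret at confidence $1-\delta$ is
$$(2+o(1))\,\ell_\infty\sqrt{(n-1)T\log(1/\delta)}$$
for every fixed number of arms $n\ge2$, as $\delta\to0$ with $\log(1/\delta)=o(T)$. This is $\sqrt2$ times the value for a known scale. The factor is $2$ when the interval is arbitrary and $1$ when losses are nonnegative. We also show that a guess of the scale removes the cost if it is accurate to a factor much smaller than $\sqrt{T/\log(1/\delta)}$, and fails to do so if the factor is much larger.

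**Keywords:** bandit, scale-free learning, high-probability regret, minimax constant.

## 1 Introduction

Most algorithms for the adversarial multi-armed bandit (MAB) are told an interval that contains all losses. A scale-free algorithm is not, and its regret is measured relative to the interval that the adversary uses. The algorithm `SCB-IX` of Chen and Zhang (2024) is scale-free and has regret $O(\ell_\infty\sqrt{nT\log(n/\delta)})$ with probability $1-\delta$. This is the order achieved when $\ell_\infty$ is known, which suggests that knowing the scale is worthless in the worst case.

In this paper, we ask whether that is true: **what is the ratio between the minimax regrets with and without knowledge of the scale?** We call this ratio the *price* of scale-free learning. Bounds that hold up to constants cannot tell whether it exceeds one.

We show that it does. A scale-free learner must keep sampling arms that look hopeless, because any of them may start paying gains far larger than anything seen so far. The adversary can hide such gains for a while and then charge for all later exploration at the new scale. This forces a specific exploration schedule, whose cost turns out to be the minimax regret. Table 1 lists the resulting constants. Our contributions are as follows.

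1. We prove a **lower bound** that separates scale-free learning from learning with a known scale. It uses only oblivious adversaries.
2. We design `SCB-SB`, an algorithm that **matches the leading constant** against adaptive adversaries, for every fixed $n$.
3. We locate the **threshold** at which approximate knowledge of the scale stops being as good as exact knowledge.

| Prior knowledge | Loss interval | Minimax constant | Price |
|---|---|---|---|
| The interval | $[-M,M]$ | $\sqrt2$ | $1$ |
| $M$ up to a factor $o(\sqrt{T/\log(1/\delta)})$ | $[-M,M]$ | $\sqrt2$ | $1$ |
| Losses are nonnegative | $[0,2M]$ | $\sqrt2$ | $1$ |
| Setting of Chen and Zhang (2024) | $[-M,M]$ | $\mathbf 2$ | $\boldsymbol{\sqrt2}$ |
| Losses are nonpositive | $[-2M,0]$ | $\mathbf{2\sqrt2}$ | $\mathbf 2$ |
| Setting of Hadiji and Stoltz (2023) | any, of length $2M$ | $\mathbf{2\sqrt2}$ | $\mathbf 2$ |

*Table 1: Asymptotic minimax regret in units of $M\sqrt{(n-1)T\log(1/\delta)}$. The first row is the benchmark for the others and follows from the same proofs.*

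## 2 Related Works

**Scale-free bandits:** Hadiji and Stoltz (2023), Putta and Agrawal (2022) and Chen and Zhang (2023) bound the expected regret without knowledge of the scale. Chen and Zhang (2024) remove the remaining logarithms and give the first high-probability bound. We keep their device of clipping each loss at a level set by past observations, which Cutkosky (2019) used under full information.

**Costs of adaptation:** The closest lower bound is due to Hadiji and Stoltz (2023). By planting a rare, large reward on a bad arm, they show that adapting to the range forces exploration and rules out logarithmic instance-dependent regret. They also observe that the difficulty comes from the favorable end of the range. Genalti and Metelli (2026) study a similar trade-off for heavy tails. These results compare two kinds of guarantee, whereas we compare two worst-case values. We apply the planting idea recursively, over successive periods and growing scales.

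**High probability regrets:** Optimistic loss estimates go back to Auer et al. (2002). For losses in $[0,1]$, Neu (2015) obtains the leading term $2\sqrt{2nT\log(n/\delta)}$. The tuning in Lattimore and Szepesvári (2020, Theorem 12.1) gives $4\sqrt{n/(n-1)}$ in the units of Table 1. The lower bound of Gerchinovitz and Lattimore (2016) gives $2/27$.

Our algorithm also uses Fixed Share (Herbster and Warmuth, 1998), estimators centered at a running baseline (Hazan and Kale, 2011; Wei and Luo, 2018), and online gradient descent (Zinkevich, 2003).

## 3 Adversarial Multi-armed Bandit

There are $n\ge2$ arms and $T$ rounds. A *model* is a family $\mathcal J$ of compact intervals. The learner knows $\mathcal J$, $T$ and $\delta$. Before play, the adversary secretly fixes $J\in\mathcal J$, of length $2M>0$. In round $t$ it chooses $\ell_t\in J^n$, possibly depending on past actions. The learner plays $k_t$ and observes only $\ell_{t,k_t}$. The regret is
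$$\mathcal R(T)=\sum_{t=1}^T\ell_{t,k_t}-\min_{k}\sum_{t=1}^T\ell_{t,k}.$$

Write
$$L=\log(1/\delta),\qquad N=T/L,\qquad U=\sqrt{(n-1)TL}.$$
The *value* $V(\mathcal J)$ is the infimum of all $r$ for which some learner guarantees $\mathbb P\{\mathcal R(T)>rMU\}\le\delta$ for every $J\in\mathcal J$ and every adversary. Throughout, $n$ is fixed, and limits are taken along any sequence $(T,\delta)$ with $L\to\infty$ and $N\to\infty$. The choice $\delta=1/T$ is an example.

For $G\in[0,2]$, define the models
$$\mathcal J_G=\{[-GM,(2-G)M]:M\ge0\},\qquad \mathcal J_{G,\Lambda}=\{[-GM,(2-G)M]:1\le M\le\Lambda\}.$$
Let $\mathcal J_{\rm all}$ contain all compact intervals. Then $\mathcal J_{1,1}$ is the known-scale problem, and $\mathcal J_1$ is the problem of Chen and Zhang (2024), with $\ell_\infty=M$ an unknown deterministic bound.

**Theorem 1.** *For every $n\ge2$,*
$$V(\mathcal J_G)\to2\sqrt G\quad(1\le G\le2),\qquad V(\mathcal J_{\rm all})\to2\sqrt2,$$
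*whereas $V(\mathcal J_{1,1})\to\sqrt2$ and $V(\mathcal J_0)\to\sqrt2$.*

**Theorem 2.** *If $\Lambda=o(\sqrt N)$, then $V(\mathcal J_{1,\Lambda})\to\sqrt2$. If $\Lambda/N^{K/2}\to\infty$ for an integer $K\ge1$, then*
$$\liminf V(\mathcal J_{1,\Lambda})\ge2\sqrt{\frac{K+1}{K+2}}>\sqrt2.$$

Both follow from Theorems 3 and 4 below.

### 3.1 Lower bound

**Theorem 3.** *Fix $G\in[1,2]$ and an integer $K\ge0$. If $K\ge1$, assume $\Lambda/N^{K/2}\to\infty$. Then, even against oblivious adversaries,*
$$\liminf V(\mathcal J_{G,\Lambda})\ge r_K:=\frac{2\sqrt G\,(K+1)}{\sqrt{(K+1)(K+2)+2(G-1)}}.$$

We have $r_0=\sqrt2$, and by translation and scaling this bound applies to every model. Letting $K\to\infty$ gives $2\sqrt G$ for $\mathcal J_G$. Since $\mathcal J_2\subset\mathcal J_{\rm all}$, this yields all the lower bounds in Theorems 1 and 2.

**Proof.** Put $W=r_KU/(K+1)$ and $\nu=W/(2(n-1))$. Split the horizon into consecutive periods $0,\dots,K$ of lengths
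$$T_0=\frac{W\nu}{L},\qquad T_j=\frac{(j+1)W\nu}{GL}\quad(1\le j\le K).$$
These sum to $T$ by the definition of $r_K$. Rounding changes each by a factor $1+o(1)$. Let $J_*=[-G,2-G]$. If $K\ge1$, let $\lambda=\Lambda^{1/K}$, so that $T/\lambda=o(U)$.

Suppose that, for some small $\epsilon>0$ and along a subsequence, a learner guarantees
$$\mathbb P\{\mathcal R(T)>(1-3\epsilon)(K+1)MW\}\le\delta.\tag{1}$$
By averaging, (1) also holds for random oblivious loss sequences.

Let $S_{j,i}$ count the pulls of arm $i$ in period $j$. Put $\pi_j=(8n)^{-j-1}$, so that $n\sum_{j'>j}\pi_{j'}\le\pi_j/4$. To *favor arm $i$ at scale $M$* means to give it loss $-GM$ and to give every other arm loss $(2-G)M$. If every arm is pulled at least $\nu$ times in such a period, the regret against $i$ grows by at least $2M(n-1)\nu=MW$.

**Forcing exploration:** We prove the following by backward induction on $j=K,\dots,1$.

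> For every oblivious sequence with entries in $\lambda^{j-1}J_*$ up to the end of period $j$, and every arm $i$, we have $\mathbb P\{S_{j,i}<\nu\}\le\pi_j$.

Suppose this fails for some sequence and some arm $i$. Set $M=\lambda^j$, and change the sequence after period $j$ so that it favors $i$ at scale $M$. Let $F$ be the event that $S_{j,i}<\nu$ and that every arm is pulled at least $\nu$ times in every later period. By induction, $\mathbb P(F)\ge\pi_j/2$. On $F$, the regret against $i$ is at least $(K-j)MW-2MT/\lambda$.

Now mark each round of period $j$ independently with probability $f=(1-\epsilon)L/\nu=o(1)$. In marked rounds, replace the loss of arm $i$ by $-GM$. Run the learner on the original and the marked sequences with the same internal randomness. The two runs coincide unless arm $i$ is pulled in a marked round.

Condition on an original run in $F$. The marks are independent of this run, so the runs coincide with probability at least $(1-f)^\nu=\delta^{1-\epsilon+o(1)}$. Independently, the other rounds of period $j$ contain at least $(1-2\epsilon)LT_j/\nu$ marks with probability at least $1/2$. This follows from Chebyshev's inequality, since $\nu=o(T_j)$ and $fT_j\to\infty$.

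Each mark adds $(1-o(1))GM$ to the regret against $i$, so together they add at least $(1-2\epsilon-o(1))(j+1)MW$. Hence $\mathcal R(T)\ge(1-2\epsilon-o(1))(K+1)MW$ with probability at least $\frac{\pi_j}{4}\delta^{1-\epsilon+o(1)}>\delta$. This contradicts (1) and completes the induction.

**Using period 0:** Let the losses in period $0$ be $1-G+\sigma_{t,k}$, with independent uniform signs $\sigma_{t,k}$. Some arm $i$ has $S_{0,i}\le T_0/n$ with probability at least $1/n$. Favor this arm at scale $1$ in all later periods. Let $F$ now be the event that $S_{0,i}\le T_0/n$ and that the later periods contribute at least $KW$ to the regret against $i$. By the claim, $F$ has probability at least $1/(2n)$.

Put $\mu=(1-\epsilon)W/T_0=o(1)$. We compare two modifications of the signs $\sigma_{t,i}$.

- Under $\mathbb P'$, they are independent with mean $-\mu$. This is an oblivious adversary.
- Under $\mathbb Q$, each is drawn after $k_t$, with mean $0$ if $k_t=i$ and mean $-\mu n/(n-1)$ otherwise.

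The law $\mathbb Q$ changes only unobserved losses, so $\mathbb Q(F)\ge1/(2n)$. On $F$, the conditional $\mathbb Q$-means of the regret increments in period $0$ sum to at least $\mu T_0=(1-\epsilon)W$.

The increments of $\log(d\mathbb Q/d\mathbb P')$ are $O(\mu)$. Their conditional $\mathbb Q$-means are $(1+o(1))\mu^2/2$ when $k_t=i$, and $(1+o(1))\mu^2/(2(n-1)^2)$ otherwise. On $F$, these means sum to at most
$$(1+o(1))\frac{\mu^2T_0}{2(n-1)}=(1+o(1))(1-\epsilon)^2L.$$

The two centered sums have variances $O(T)=o(W^2)$ and $O(L)=o(L^2)$. By Chebyshev's inequality, there is an event of $\mathbb Q$-probability at least $1/(4n)$ on which $\mathcal R(T)\ge(1-2\epsilon)(K+1)W$ and $d\mathbb Q/d\mathbb P'\le e^{(1-\epsilon)L}$. Its $\mathbb P'$-probability is at least $\delta^{1-\epsilon}/(4n)>\delta$, contradicting (1). $\blacksquare$

### 3.2 Minimax optimal high probability regret

In the lower bound, forced exploration alone can use up the whole regret allowance. A matching algorithm must therefore protect itself against estimation noise at no extra cost. Two observations make this possible.

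First, only arms that are still competitive need a confidence bonus. Exploring those arms is almost free, and the saving pays for their bonus. Second, estimation noise and hidden gains draw on the same failure probability. A joint supermartingale charges for the larger of the two effects instead of their sum.

**Parameters.** Fix $\epsilon\in(0,1/10]$. Let $\psi=(\sqrt N/\Lambda)^{1/5}$ for $\mathcal J_{1,\Lambda}$ with $\Lambda=o(\sqrt N)$, and $\psi=N^{1/10}$ for the other models. In all cases $\psi\to\infty$ and $\psi\le N^{1/10}$. Set
$$\gamma=\frac LU,\quad \rho=\psi\gamma,\quad D=\frac T{\psi^2},\quad s_t=\sqrt{\epsilon^2+t/T},\quad \omega_t=s_t-s_{t-1},\quad c(\alpha)=\frac{2\alpha}{1+\alpha}.$$
Every arm is explored at rate at least $\beta_t=\theta\gamma T\omega_t$. There are two tunings of $\theta$ and of a bonus parameter $z_t$, in terms of quantities $C_t,\alpha_t$ defined in Algorithm 1.

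- **Tuning I**, for $\mathcal J_G$ with $1\le G\le2$, and for $\mathcal J_{\rm all}$ with $G:=2$. Take $\theta=\sqrt G$ and $z_t=\max_{r\le t}C_rs_r(\epsilon+c(\alpha_r))$.
- **Tuning II**, for $\mathcal J_0$, and for $\mathcal J_{1,\Lambda}$ with $\Lambda=o(\sqrt N)$. Take $\theta=\epsilon$ and $z_t=C_t/\sqrt2$.

The algorithm stores an interval $H\subseteq J$, initially the smallest member of the model. For $\mathcal J_{\rm all}$, a preliminary pull supplies a one-point $H$. That pull costs at most $2M$, and we ignore it.

---
**Algorithm 1: `SCB-SB`, Scale Clipping Bound with a Shared Budget**

**Initialize:** $p_1$ uniform, lags $\Delta_{1,k}=0$, baseline $b_1$ the center of $H$.

**For** $t=1,\dots,T$:

1. Let $I_t=[a_t-C_t,a_t+C_t]$ be $H$ dilated by $1+\epsilon$ about its center.
2. Form the active set $A_t=\{k:\max_{r\le t}\Delta_{r,k}\le C_tD\}$, and put $\alpha_t=(|A_t|-1)_+/(n-1)$.
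3. Put $f_{t,k}=\beta_t+\rho\mathbf 1\{k\in A_t\}$ and $q_t=f_t+(1-\|f_t\|_1)p_t$. Play $k_t\sim q_t$.
4. Let $\ell^c_{t,k}$ be the projection of $\ell_{t,k}$ onto $I_t$, and let $u_t=\ell^c_{t,k_t}$. With $g_t(y)=C_t^2-(y-a_t)^2+(y-b_t)^2$, define
$$B_{t,k}=\frac{\gamma\,g_t(\ell^c_{t,k})}{2z_t}\left(\frac{\mathbf 1\{k\in A_t\}}{q_{t,k}}-1\right),\qquad \hat\ell_{t,k}=b_t+\frac{\ell^c_{t,k}-B_{t,k}-b_t}{q_{t,k}}\mathbf 1\{k=k_t\}.$$
5. Set $\Delta_{t+1,k}=\Delta_{t,k}+\hat\ell_{t,k}-\langle p_t,\hat\ell_t\rangle$ and $b_{t+1}=b_t+\frac{\sqrt\psi}{T}(u_t-b_t)$.
6. If $\ell_{t,k_t}\notin I_t$, start a new *epoch*: replace $H$ by the smallest member of the model containing $H$ and $\ell_{t,k_t}$, and make $p_{t+1}$ uniform. Otherwise, with $d_{t,k}=(\hat\ell_{t,k}-b_t)/(C_t\sqrt T)$, set
$$p_{t+1,k}=\Big(1-\frac1T\Big)\frac{p_{t,k}e^{-d_{t,k}}}{\sum_jp_{t,j}e^{-d_{t,j}}}+\frac1{nT}.$$

While $C_t=0$, take $B_t=d_t=0$.

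---

**Theorem 4.** *For every $\epsilon\in(0,1/10]$, the following holds from some point of the sequence $(T,\delta)$ on. For every $J$ in the model and every adaptive adversary, with probability at least $1-\delta$,*
$$\mathcal R(T)\le\begin{cases}(2\sqrt G+20\epsilon)MU&\text{under Tuning I},\\(\sqrt2+20\epsilon)MU&\text{under Tuning II}.\end{cases}$$

**Remark 5.** On $\mathcal J_G$ and $\mathcal J_{\rm all}$, the algorithm is strongly scale-free. Multiplying the losses by a positive constant rescales $I_t,b_t,z_t,B_t,\hat\ell_t,\Delta_t$ and leaves $q_t$ unchanged. Each round takes $O(n)$ arithmetic operations.

**Proof of Theorem 4.** From now on, constants in $O(\cdot)$ depend only on $n$ and $\epsilon$. All $o(\cdot)$ terms are uniform in $J$, the adversary, the round and the arm.

Let $\bar M=(1+\epsilon)M$. Define the *hidden gain* $h_{t,k}=(\ell^c_{t,k}-\ell_{t,k})_+$ and the estimation noise $\xi_{t,k}=\hat\ell_{t,k}-(\ell^c_{t,k}-B_{t,k})$. Appendix A.1 shows that $C_t$ is nondecreasing and that
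$$C_t\le\bar M,\qquad\sum_t|\ell_{t,k_t}-u_t|\le2M,\qquad h_{t,k}\le\min\{2M,\;G(\bar M-C_t)\}.\tag2$$

Since $\langle q_t,\hat\ell_t\rangle=u_t-B_{t,k_t}$, the regret against any arm $i$ is at most $2M+①+②+③$, where
$$\begin{aligned}
①&=-\Delta_{T+1,i}+\sum_{t:\,i\notin A_t}(\xi_{t,i}-B_{t,i}),\\
②&=\sum_t\big(B_{t,k_t}+\langle q_t-p_t,\hat\ell_t\rangle\big),\\
③&=\sum_{t:\,i\in A_t}(\xi_{t,i}-B_{t,i})+\sum_th_{t,i}.
\end{aligned}$$
The next three lemmas are proved in Appendix A. They hold together, for all $i$, with probability at least $1-\delta/2-O(\delta^2)\ge1-\delta$.

**Bounding ①:** An inactive arm lags so far behind that it needs no confidence bonus. If $i$ is always active, put $\Delta^*_i=0$. Otherwise, let $\tau$ be its last inactive round and put $\Delta^*_i=\max_{r\le\tau}\Delta_{r,i}>C_\tau D$.

**Lemma 6.** $①\le-\Delta_i^*/2+o(MU)$.

**Bounding ②:** This term is the cost of exploration and bonuses. Arms can become active again when the scale grows, so we use the shrinking sets
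$$\bar A_t=\{k:\max_{r\le t}\Delta_{r,k}\le\bar MD\}\supseteq A_t,\qquad\bar\alpha_t=\frac{|\bar A_t|-1}{n-1}.$$

**Lemma 7.** *We have $②\le O(MU)$. If $\bar A_T\ne\emptyset$, then*
$$②\le\begin{cases}U\sum_t\omega_tC_t\big(2\theta-c(\bar\alpha_t)\big)+6\epsilon MU&\text{under Tuning I},\\ \bar MU/\sqrt2+7\epsilon MU&\text{under Tuning II}.\end{cases}$$

**Bounding ③:** Let $\zeta_t=\max\{z_t,\,2\theta s_t(\bar M-C_t)\}$ under Tuning I and $\zeta_t=z_t$ under Tuning II. Put $\zeta=\max_t\zeta_t\le4M$.

**Lemma 8.** $③\le\zeta U+6\epsilon MU+\Delta_i^*/4$.

If $\bar A_T=\emptyset$, then $\Delta_i^*>\bar MD$ for every $i$. Since $U=o(D)$, the regret is then negative. So assume $\bar A_T\neq\emptyset$. Then $\bar\alpha_t\in[0,1]$ is nonincreasing and $\alpha_t\le\bar\alpha_t$.

Consider Tuning I. We have $s_t=\epsilon+\sum_{r\le t}\omega_r$, and both $c(\bar\alpha_t)$ and $\bar M-C_t$ are nonincreasing. Therefore
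$$\zeta\le\max\Big\{\sum_t\omega_t\bar Mc(\bar\alpha_t),\ \sum_t2\theta\omega_t(\bar M-C_t)\Big\}+4\epsilon M.$$
Adding $C_t(2\theta-c(\bar\alpha_t))$ to either $\bar Mc(\bar\alpha_t)$ or $2\theta(\bar M-C_t)$ gives at most $2\theta\bar M$. Since $\sum_t\omega_t\le1$, the regret is at most
$$2\theta\bar MU+16\epsilon MU+o(MU)\le(2\sqrt G+20\epsilon)MU.$$

Under Tuning II, $\zeta\le\bar M/\sqrt2$, so the regret is at most $\sqrt2\bar MU+13\epsilon MU+o(MU)\le(\sqrt2+20\epsilon)MU$. $\blacksquare$

## 4 Conclusion

At high confidence, an unknown scale multiplies the minimax bandit regret by $\sqrt2$, and an unknown interval multiplies it by $2$. The price disappears for nonnegative losses, or given a very rough estimate of the scale. These results are asymptotic for fixed $n$, and we have not optimized the lower-order terms. We leave open the exact price in expectation, for $0<G<1$, and in adversarial MDPs.

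## Appendix A. Omitted details for Section 3

We write $\mathbb E_t$ for expectation given the past and $\ell_t$.

### A.1 Basic estimates

**Clipping.** The intervals $H$ increase and stay inside $J$. Hence the $I_t$ increase, $b_t\in I_t$, and $C_t\le\bar M$.

Suppose $H$ has half-length $m$. A loss outside $I_t$ lengthens $H$ by at least $\epsilon m+|\ell_{t,k_t}-u_t|$. This proves the second bound in (2). It also shows that each new epoch multiplies $C_t$ by at least $1+\epsilon/2$, so the half-lengths of all epochs up to round $t$ sum to $O(C_t)$. Finally, $h_{t,k}\le\min H-\min J\le G(M-m)$, which gives the third bound in (2).

**Parameter sizes.** We have $(n-1)\gamma T=U$, $\gamma=\Theta(N^{-1/2})$, $\rho\le1/\psi$ and $D\ge LN^{4/5}$. The $\omega_t$ decrease and satisfy
$$\frac1{2Ts_t}\le\omega_t\le\frac1{2\epsilon T}.$$
Thus $\beta_t=\Theta(\gamma)$, and eventually $q_t$ is a probability vector with $q_t\ge p_t/2$.

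The function $g_t$ is affine with slope $2(a_t-b_t)$. On $I_t$ it satisfies $(y-b_t)^2\le g_t(y)\le4C_t^2$. Since $z_t\ge\epsilon^2C_t$,
$$|B_{t,k}|=O\Big(\sqrt{g_t(\ell^c_{t,k})}\big/\psi\Big),\qquad|\ell^c_{t,k}-B_{t,k}-b_t|\le(1+o(1))\sqrt{g_t(\ell^c_{t,k})}\le3C_t.\tag3$$
For inactive $k$ we have the stronger bound $|B_{t,k}|=O(\gamma C_t)$. For every $k$, the noise is centered, with $|\xi_{t,k}|=O(C_t\sqrt N)$ and $\mathbb E_t\xi_{t,k}^2=O(C_t^2\sqrt N)$.

**Lemma 9.** *With probability $1-O(\delta^2)$, for all $t$ and $k$:*

(a) $\sum_{r\le T}1/q_{r,k_r}=O(T)$;

(b) $\sum_{r\le t}(\ell^c_{r,k}-u_r)=\Delta_{t+1,k}+O(MT/\psi)$ *and* $\sum_{r\le t}(\langle q_r,\ell_r^c\rangle-u_r)=O(MT/\psi)$;

(c) $\sum_{r\le t:\,k\notin A_r}\xi_{r,k}\le(C_t+M/N)\,o(D)$;

(d) $\sum_{r\le T}(B_{r,k_r}-\langle q_r,B_r\rangle)=o(MU)$;

(e) $\sum_{r\le T}q_{r,k}h_{r,k}=O(ML)$.

**Proof.** We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $b$ and have conditional variances at most $v$, then with probability at least $1-2e^{-x}$ all partial sums up to $T$ have absolute value at most $\sqrt{2Tvx}+bx$. For $b=O(m\sqrt N)$, $v=O(m^2\sqrt N)$ and $x=2L+\log N$, this bound is
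$$O(mLN^{3/4}\log N)=m\,o(D).\tag4$$

For (a), apply (4) with $m=1$ to $1/q_{r,k_r}-n$.

For (b), the variable $\hat\ell_{r,k}-\langle p_r,\hat\ell_r\rangle-(\ell^c_{r,k}-u_r)$ has conditional mean
$$-B_{r,k}+\langle p_r,B_r\rangle+\langle q_r-p_r,\ell^c_r\rangle=O(M/\psi).$$
Apply (4) with $m=M$ to its centered version, and also to $\langle q_r,\ell^c_r\rangle-u_r$.

For (c), apply (4) to $\xi_{r,k}\mathbf 1\{k\notin A_r,\,C_r\le m\}$ for each $m=2^jM/N$ with $0\le j\le\lceil\log_2(2N)\rceil$. Take a union bound, and use the smallest such $m\ge C_t$.

For (d), use $b=O(M/\psi)$, $v=b^2$ and $x=2L$.

For (e), let $y_r=h_{r,k}/(2M)\in[0,1]$. Then $\mathbb E_r\exp(-y_r\mathbf 1\{k_r=k\})\le\exp(-q_{r,k}y_r/2)$. By (2), $\sum_ry_r\mathbf 1\{k_r=k\}\le1$. Markov's inequality for the resulting supermartingale gives $\sum_rq_{r,k}y_r/2\le1+2L$ with probability at least $1-\delta^2$. $\blacksquare$

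The remaining pathwise estimates are made on this event.

### A.2 Proof of Lemma 6

By (3), $|d_{t,k}|=O(L^{-1/2})\le1$ and $\langle p_t,d_t^2\rangle\le18/(Tq_{t,k_t})$. When $C_t>0$, the Fixed Share update and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\frac{\Delta_{t,k}-\Delta_{t+1,k}}{C_t\sqrt T}=\langle p_t,d_t\rangle-d_{t,k}\le\log\frac{p_{t+1,k}}{p_{t,k}}+\frac2T+\frac{18}{Tq_{t,k_t}}.$$
In the last round of an epoch, $p_{t+1}$ here means the update that would have been made without the reset.

Sum this within each epoch and use Lemma 9(a). The weights equal $1/n$ at the start of an epoch and are always at least $1/(nT)$. Summing over epochs, we obtain for all $r\le t\le T$
$$\Delta_{t+1,k}\ge-O(C_t\sqrt T),\qquad\Delta_{t+1,k}\ge\Delta_{r,k}-C_r\sqrt T\log(nT)-O(C_t\sqrt T).\tag5$$

If $i$ is always active, the first bound gives $①\le O(M\sqrt T)=o(MU)$. Otherwise, apply the second bound from the round $r\le\tau$ that attains $\Delta_i^*$. Together with Lemma 9(c) at time $\tau$, this gives
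$$①\le-\Delta_i^*+C_\tau\big(\sqrt T\log(nT)+o(D)+O(\gamma T)\big)+O(M\sqrt T+MD/N).$$
The coefficient of $C_\tau$ is $o(D)$, and the last term is $o(MU)$. Since $\Delta_i^*>C_\tau D$, the lemma follows. $\blacksquare$

### A.3 Proof of Lemma 7

We use summation by parts in two forms. If the partial sums of $(e_t)$ have absolute value at most $E$, then
$$\Big|\sum_t w_te_t\Big|\le E\Big(\max_t|w_t|+\sum_t|w_{t+1}-w_t|\Big).$$
If the partial sums are only bounded above by $E\ge0$, and $w_t\ge0$ is nonincreasing, then $\sum_t w_te_t\le E\max_t w_t$.

A lag changes by $O(C_t\sqrt N)$ in one round. So (5) and Lemma 9(b) imply
$$\Big|\sum_{r\le t}(\ell^c_{r,k}-u_r)\Big|=O(MT/\psi)\qquad\text{whenever }k\in\bar A_t.\tag6$$

**Exploration.** We have
$$\langle q_t-p_t,\hat\ell_t\rangle=\sum_k\big(\beta_t+\rho\mathbf 1\{k\in A_t\}\big)(\Delta_{t+1,k}-\Delta_{t,k}).$$
Within an epoch of half-length $C$, an arm is active on an initial interval of rounds. By (5), its lag grows by at most $O(CD)$ on that interval. The terms containing $\rho$ therefore sum to at most $O(\rho MD)=o(MU)$.

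In the terms containing $\beta_t$, Lemma 9(b) and summation by parts let us replace the lag increment by $\ell^c_{t,k}-u_t$. The error is $O(\gamma MT/\psi)=o(MU)$. By (6), the pairs $(t,k)$ with $k\in\bar A_t$ then contribute $o(MU)$. For the other pairs, $\ell^c_{t,k}-u_t\le C_t-v_t$, where $v_t=u_t-a_t\in[-C_t,C_t]$. Hence
$$\sum_t\langle q_t-p_t,\hat\ell_t\rangle\le\theta U\sum_t\omega_t(1-\bar\alpha_t)(C_t-v_t)+o(MU).\tag7$$

**Bonuses.** By Lemma 9(d), we may replace $B_{t,k_t}$ by its conditional mean. Since $g_t$ is affine,
$$\langle q_t,B_t\rangle=\frac\gamma{2z_t}\Big(\sum_{k\in A_t}g_t(\ell^c_{t,k})-g_t(\langle q_t,\ell^c_t\rangle)\Big)\le\frac{2n\gamma C_t}{\epsilon^2}.\tag8$$
Bounds (7) and (8) give $②\le O(MU)$.

Assume now that $\bar A_T\ne\emptyset$. Rounds with $C_t\le\epsilon^3M$ contribute at most $4\epsilon MU$ through (8) and at most $\epsilon MU$ through (7). The other rounds form $O(1)$ *segments* on which $I_t$, $A_t$ and $\bar A_t$ are constant.

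On a segment, $\gamma/z_t$ is monotone and $O(\gamma/M)$, while $b_t$ has total variation $O(M\sqrt\psi)$. So $\gamma(a_t-b_t)/z_t$ has maximum absolute value plus total variation $O(\gamma\sqrt\psi)$. By (6), Lemma 9(b) and summation by parts, we can replace every argument of $g_t$ in (8) by $u_t$, with error $O(\gamma MT/\sqrt\psi)$. Over the segment, this gives
$$\sum_t\langle q_t,B_t\rangle\le\sum_t\frac{U\alpha_t}{2Tz_t}\,g_t(u_t)+o(MU).\tag9$$

Next, let $\kappa=\sqrt\psi/T$, and fix any $b^*$ in the segment's interval. The baseline update satisfies
$$(u_t-b_t)^2-(u_t-b^*)^2\le\frac{(b_t-b^*)^2-(b_{t+1}-b^*)^2}{\kappa}+\kappa(u_t-b_t)^2.$$
The partial sums of the left side are thus at most $O(M^2T/\sqrt\psi)$. Consequently, against nonnegative nonincreasing weights of size $O(U/(MT))$, we may replace $g_t(u_t)$ by $C_t^2-v_t^2+(u_t-b^*)^2$ at cost $o(MU)$.

**Tuning I.** The definition of $z_t$ gives
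$$\frac{U\alpha_t}{2Tz_t}\le U\omega_t\frac{1+\alpha_t}{2C_t}\le U\omega_t\frac{1+\bar\alpha_t}{2C_t}.$$
Since $g_t(u_t)\ge0$, we may use these larger weights in (9). On a segment, write $C=C_t$ and $\alpha=\bar\alpha_t$, and choose $b^*=a_t-\frac{1-\alpha}{1+\alpha}C$. For every $v$,
$$\frac{1+\alpha}{2C}\Big[C^2-v^2+\Big(v+\frac{1-\alpha}{1+\alpha}C\Big)^2\Big]+(1-\alpha)(C-v)=(2-c(\alpha))\,C.$$
The first term on the left is the bonus cost. The second is the exploration cost in (7) when $\theta=1$. A larger $\theta$ adds at most $2(\theta-1)C$. Multiplying by $U\omega_t$ and summing proves the first bound.

**Tuning II.** The weight in (9) is at most $U/(\sqrt2TC_t)$. Choosing $b^*=a_t$ bounds the bonuses on all segments by $\bar MU/\sqrt2+o(MU)$. The right side of (7) is at most $2\epsilon\bar MU+o(MU)$. Adding the $4\epsilon MU$ from rounds with small $C_t$ proves the second bound. $\blacksquare$

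### A.4 Proof of Lemma 8

Fix $i$ and a positive multiple $z\le5M$ of $\epsilon M$. Put $\phi=(1-\epsilon)\gamma/z$ and $x_t=\gamma h_{t,i}/(zq_{t,i})$. Define
$$Y_t=\begin{cases}\phi(\xi_{t,i}-B_{t,i})&\text{if }\zeta_t\le z\text{ and }i\in A_t,\\ \phi h_{t,i}-\log(1/\epsilon)\,x_t\mathbf 1\{k_t=i\}&\text{if }\zeta_t\le z,\ i\notin A_t,\text{ and Tuning I is used},\\0&\text{otherwise.}\end{cases}$$
Which case applies is determined before round $t$. We check that $\mathbb E_te^{Y_t}\le1$.

In the first case, $Y_t=0$ if $C_t=0$. Otherwise $\phi\le(1-\epsilon)\gamma/z_t$ and $q_{t,i}\ge\rho$, so $|\phi\xi_{t,i}|=O(1/\psi)$. By (3),
$$\mathbb E_t\xi_{t,i}^2\le(1+o(1))\,g_t(\ell^c_{t,i})\Big(\frac1{q_{t,i}}-1\Big)=(1+o(1))\frac{2z_t}\gamma B_{t,i}.$$
Therefore $\log\mathbb E_te^{\phi\xi_{t,i}}\le(1+o(1))\phi^2\,\mathbb E_t\xi_{t,i}^2/2\le\phi B_{t,i}$.

In the second case, $q_{t,i}\ge\theta\gamma/(2s_t)$ and $G=\theta^2$. So (2) gives $0\le x_t\le2\theta s_t(\bar M-C_t)/z\le1$. By concavity of $x\mapsto1-\epsilon^x$,
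$$\mathbb E_t\,\epsilon^{x_t\mathbf 1\{k_t=i\}}=1-q_{t,i}(1-\epsilon^{x_t})\le1-(1-\epsilon)q_{t,i}x_t\le e^{-\phi h_{t,i}}.$$

There are $O(1)$ pairs $(i,z)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all of them satisfy $\sum_tY_t\le L+O(1)$. Also, $\sum_tx_t\mathbf 1\{k_t=i\}=O(1)$, by (2) and $q_{t,i}=\Omega(\gamma)$.

Choose $z\in[\zeta,\zeta+\epsilon M]$. The terms of ③ that appear in the $Y_t$ then sum to at most
$$\frac{L+O(1)}\phi=(1+o(1))\frac{zU}{1-\epsilon}\le\zeta U+5.6\,\epsilon MU+o(MU).$$

Two groups of terms remain. By Lemma 9(e), hidden gains in active rounds total $O(ML/\rho)=o(MU)$. The other group consists of hidden gains in inactive rounds under Tuning II. For $\mathcal J_0$ these vanish by (2). For $\mathcal J_{1,\Lambda}$, Lemma 9(e) bounds them by $O(ML/\gamma)=O(\Lambda U)$, which is $o(D)$ by the choice of $\psi$. If there is any inactive round, then $\Delta_i^*>C_\tau D\ge D$, so these gains total at most $\Delta_i^*/4$. $\blacksquare$
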